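# THE REGRET EXPONENT OF GRADIENTS THAT FOLLOW AN UNKNOWN LINEAR RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic optimizers that extrapolate past gradients rest on the model $g_t\approx Ag_{t-1}$ with $A$ unknown. We determine how far any online algorithm can reduce its regret under this model, in the worst case over dimensions and convex decision sets in the unit ball. Let the gradients have norm at most 1, and let the squared model errors sum to at most a known $V^2\in[1,T]$. Let $A$ lie in a known bounded class of matrices closed under direct sums and orthogonal similarity, whose approximate eigenvalues on the unit circle form a finite union of arcs $S$. Then the minimax regret is $V(\sqrt T/V)^{p(S)+o(1)}$, where $p(S)$ is the value of an extremal problem for subharmonic functions. Predictability does not determine this exponent. For $V=1$, rotations by angles at most $\alpha<\pi$ force regret $T^{\alpha/(2\pi)+o(1)}$. Their negatives are exactly as hard to predict, yet allow regret $T^{o(1)}$. An unconstrained learner has bounded regret in both cases.

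## 1 INTRODUCTION

Optimistic online learning turns a good guess $m_t$ of the gradient $g_t$ into small regret (Chiang et al. (2012); Rakhlin & Sridharan (2013)). The paper *Optimistic Acceleration for Optimization* (Anonymous), which we call OAO, brings this idea to AMSGRAD; see also Wang et al. (2019). Its argument has three steps. The gradients are modeled by a perturbed linear recurrence with an unknown, possibly nonsymmetric matrix. The extrapolation method of Scieur et al. (2016) supplies the guess. A regret bound in terms of $g_t-m_t$ is then meant to convert the guess into acceleration.

OAO does not quantify what the model is worth. We study the best regret that can be extracted from it when both the guess and the update rule are arbitrary. Under the assumptions of Section 2.2 we obtain three results.

- **The exponent.** We prove upper and lower bounds with the same exponent $p(S)$ for learners confined to a worst-case convex set (Theorem 1). Polynomial regret can be unavoidable even when $A$ is orthogonal and arbitrarily close to the identity, and the squared errors sum to at most 1.
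- **The limit of guessing.** For some classes, every guessing rule leaves the usual optimistic bound polynomially above the minimax regret. The gap can be $T^{1/2-\varepsilon}$ for any $\varepsilon>0$ (Section 4.2).
- **The effect of constraints.** Suppose only the benchmark is constrained, as in the main analysis of OAO. Then the minimax regret is $O(V)$ unless $S$ is the whole circle, and we find the exact constant (Theorem 2).

The proofs connect regret with power series that have nonnegative coefficients. Such a series satisfies $|F(z)|\le F(|z|)$, and this inequality is what distinguishes regret from prediction.

## 2 PRELIMINARIES

Vector norms are Euclidean. We write $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle. Integrals $\int f$, norms $\|f\|_2$ and measures $|S|$ on $\mathbb T$ use normalized arc length.

### 2.1 BRIEF REVIEW OF OPTIMISTIC ONLINE LEARNING

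Let $\mathcal K$ be a closed convex subset of the unit ball of $\mathbb R^d$ with $0\in\mathcal K$. In round $t$ the learner plays $w_t\in\mathcal K$ and then sees $g_t$. Its regret is

$$\mathrm{Regret}_T=\max_{u\in\mathcal K}\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$

Upper bounds transfer to convex losses by linearization. We take learners to be deterministic, since a random action can be replaced by its mean. Optimistic mirror descent (Rakhlin & Sridharan (2013)) guarantees

$$\mathrm{Regret}_T\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t-m_t\|^2. \tag{1}$$

### 2.2 THE EXTRAPOLATION MODEL

A *matrix class* is a set $\mathcal A$ of real square matrices of operator norm at most some $M$. We require that it contain a $1\times1$ matrix and be closed under direct sums and orthogonal similarity. Thus it describes a type of dynamics without fixing a dimension or a basis. With $g_0=g_{T+1}=0$, put

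$$\mathrm{res}(g)^2=\inf_{A\in\mathcal A\cap\mathbb R^{d\times d}}\ \sum_{t=1}^{T+1}\|g_t-Ag_{t-1}\|^2 .$$

This is the model in equations (4) and (5) of OAO with limiting gradient zero. We replace its second-order condition on the perturbations by a budget on their total size.

For $1\le V\le\sqrt T$, call $g$ *admissible* if $\mathrm{res}(g)\le V$ and $\|g_t\|\le1$ for all $t$. Define

$$R(T,V)=\sup_{d,\ \mathcal K}\ \inf_{\text{learner}}\ \sup_{g\text{ admissible}}\mathrm{Regret}_T,\qquad \lambda=\frac{\sqrt T}{V}\ge1 .$$

The learner knows $\mathcal A,\mathcal K,T$ and $V$. Define $R^{\rm free}(T,V)$ in the same way, except that $w_t$ ranges over $\mathbb R^d$ and the benchmark $u$ over the unit ball.

Writing $s_{\min}$ for the least singular value, set

$$\delta(z)=\inf_{A\in\mathcal A}s_{\min}(zI-A),\qquad S=\{z\in\mathbb T:\delta(z)=0\}.$$

The function $\delta$ is 1-Lipschitz, and $\delta(\bar z)=\delta(z)\le1+M$ on $\mathbb T$. So $S$ is closed and symmetric under conjugation.

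Our main examples are the classes $\mathcal N(\Sigma)$ of real normal matrices with spectrum in $\Sigma$. Here $\Sigma\subset\mathbb C$ is compact, symmetric, and contains a real number. For them $\delta(z)=\mathrm{dist}(z,\Sigma)$ and $S=\Sigma\cap\mathbb T$.

### 2.3 THE EXPONENT

Let $\omega_S$ be the harmonic measure of $S$, that is, the Poisson integral of $1_S$. An *$S$-minorant* is a subharmonic function $U$ on $\mathbb D$ such that

$$U(z)\le\omega_S(z)\quad\text{and}\quad U(z)\le U(|z|)\qquad(z\in\mathbb D).$$

Define

$$p(S)=\sup\{U(0):U\text{ is an }S\text{-minorant}\}. \tag{2}$$

Write $S_\alpha=\{e^{i\theta}:|\theta|\le\alpha\}$. Below, a "finite union of arcs" is a finite union of closed arcs and points; it may be empty or all of $\mathbb T$.

**Lemma 1.** *Let $S\subset\mathbb T$ be closed and symmetric.*

*(a) $p(S)$ is nondecreasing in $S$, and $0\le p(S)\le\inf_{0\le r<1}\omega_S(r)\le|S|$.*

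*(b) $p(S)=|S|$ if and only if $\omega_S(z)\le\omega_S(|z|)$ on $\mathbb D$. In particular, $p(S_\alpha)=\alpha/\pi$.*

*(c) If $S$ is a finite union of arcs, then $p(S)>0$ if and only if $1$ is an interior point of $S$.*

The proof is in Appendix A.

## 3 FILTERED-OPTIMISTIC-GD

Our algorithm is built from a continuous weight $\nu\ge0$ on $\mathbb T$ with $\nu(\bar z)=\nu(z)$. Let $\mathcal H$ be the real Hilbert space of functions $f\in L^2(\nu^2)$ with $f(\bar z)=\overline{f(z)}$, under $\langle f,h\rangle_\nu=\int\nu^2f\bar h$. Let $\mathcal P$ be the convex set of real polynomials $\Psi=\sum_k\psi_kz^k$ with

$$\psi_0+\dots+\psi_j\ge1\quad\text{for every }j\ge0,$$

and put $\kappa(\nu)=\inf_{\Psi\in\mathcal P}\|\nu\Psi\|_2$. We use one of two filters $\Psi_*$.

- *Constrained version:* $\Psi_*$ is the element of least norm in the closure of $\mathcal P$ in $\mathcal H$. Its norm is $c=\kappa(\nu)$.
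- *Unconstrained version:* $\Psi_*=1$, and $\mathcal K$ is replaced by $\mathbb R^d$. The norm is $c=\|\nu\|_2$.

Assume $c>0$, and for $k\in\mathbb Z$ set

$$\varphi_k=c^{-2}\langle\Psi_*,z^k\rangle_\nu,\qquad\rho_k=c^{-2}\langle\Psi_*,z^k\Psi_*\rangle_\nu .$$

Then $\rho_0=1$, $\rho_{-k}=\rho_k$, and $1-\rho_1=c^{-2}\int\nu^2|\Psi_*|^2(1-\mathrm{Re}\,z)>0$.

**Algorithm 1** FILTERED-OPTIMISTIC-GD

1. Required: $\eta>0$ and the coefficients $\varphi_k,\rho_k$.
2. Init: $x_s=g_s=0$ for $s\le0$. Write $\Delta_s=x_s-x_{s-1}$.
3. **for** $t=1$ to $T$ **do**
4. $\quad$ Play $w_t=\sum_{k\ge1}(\varphi_{k-1}-\varphi_k)x_{t-k}$ and receive $g_t$.
5. $\quad v_t=\eta\sum_{k\ge0}(\varphi_{-k}-\varphi_{-k-1})g_{t-k}+\sum_{k\ge1}(\rho_k-\rho_{k+1})\Delta_{t-k}$.
6. $\quad x_t=\Pi_{\mathcal K}[x_{t-1}-v_t/(1-\rho_1)]$.
7. **end for**

Line 5 combines an optimistic filter of the gradients with a momentum term. Each round needs one Euclidean projection. The algorithm never estimates $A$.

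### 3.1 THEORETICAL ANALYSIS

**Upper bound.** Let $\hat g(z)=\sum_tg_tz^t$ and $Q_\nu(g)=\int\nu^2\|\hat g\|^2$. By Parseval's identity, every $A\in\mathcal A$ of size $d$ satisfies

$$\sum_{t=1}^{T+1}\|g_t-Ag_{t-1}\|^2=\int\|(\bar zI-A)\hat g(z)\|^2\ge Q_\delta(g).$$

Put $\delta_\lambda=(\delta^2+\lambda^{-2})^{1/2}$. For admissible $g$ we obtain

$$Q_\delta(g)\le V^2,\qquad Q_{\delta_\lambda}(g)\le V^2+T/\lambda^2=2V^2. \tag{3}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *In either version, Algorithm 1 plays in $\mathcal K$. For all $g$ and all $u\in\mathcal K$,*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac{\eta\,Q_\nu(g)}{2c^2}.$$

**Lemma 3.** *For each $q>p(S)$ there is $C$ such that $\kappa(\delta_\lambda)\ge\lambda^{-q}/C$ for all $\lambda\ge1$.*

**Lower bound.** Given a real polynomial $\Psi$ and orthonormal vectors $\xi_1,\dots,\xi_T$, consider

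$$g_t=\sum_{k=0}^{t-1}\psi_k\,\xi_{t-k}. \tag{4}$$

Note that $\|g_t\|\le\|\Psi\|_2$. Most of $g_t$ may be known in advance, and a learner could profit from that part. Lemma 4 builds a decision set on which it cannot. Lemma 5 fits a single matrix to the sequence, and Lemma 6 supplies the polynomial. The proofs are in Appendices D, E and F.

**Lemma 4.** *Let $\Psi\in\mathcal P$, let $b\ge2$ be an integer, and let $d\ge T\lceil4b^2\|\psi\|_1^2\,T\log b\rceil$. There is a polytope $\mathcal K\ni0$ in the unit ball of $\mathbb R^d$ on which every learner has regret at least $(1-1/b)^2\sqrt T$ for some sequence of the form (4).*

**Lemma 5.** *Let $\Psi$ be a real polynomial of degree $L$, let $T\ge1$, and let $\tau>0$. For all sufficiently large $d$, every sequence (4) in $\mathbb R^d$ satisfies*

$$\mathrm{res}(g)^2\le\sum_{\zeta^T=1}(\delta(\zeta)+\tau)^2|\Psi(\zeta)|^2+(L+2)(1+M)^2\|\Psi\|_2^2 .$$

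*For $\mathcal A=\mathcal N(\Sigma)$ it suffices that $d\ge4T$.*

**Lemma 6.** *Let $S$ be a symmetric finite union of arcs, and let $q=0$ or $0<q<p(S)$. There are $N>0$ and a polynomial $P$ with nonnegative coefficients such that*

$$P(0)=1,\qquad|P|\le e^{N(1-q)}\text{ on }\mathbb T,\qquad|P|\le e^{-Nq}\text{ on }\mathbb T\setminus S .$$

Together these lemmas give our main result.

**Theorem 1.** *Let $\mathcal A$ be a matrix class for which $S$ is a finite union of arcs. For every $\varepsilon>0$ there is $C=C(\mathcal A,\varepsilon)$ such that, for all $T$ and $1\le V\le\sqrt T$,*

$$\frac1C\,V\Big(\frac{\sqrt T}{V}\Big)^{p(S)-\varepsilon}\le R(T,V)\le C\,V\Big(\frac{\sqrt T}{V}\Big)^{p(S)+\varepsilon}.$$

*Algorithm 1 attains the upper bound, which needs no assumption on $S$. For $\mathcal A=\mathcal N(\Sigma)$, the lower bound holds in dimension $O(T^3)$.*

The same tools identify the best bounds that do not depend on $T$.

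**Theorem 2.** *For every matrix class and every $V\ge1$, with the convention $V/0=\infty$,*

$$\sup_{T\ge V^2}R^{\rm free}(T,V)=\frac V{\|\delta\|_2},\qquad\sup_{T\ge V^2}R(T,V)=\frac V{\kappa(\delta)} .$$

*The first quantity is finite if and only if $S\ne\mathbb T$.*

Both theorems are proved in Appendix G.

### 3.2 COMPARISON WITH EARLIER WORK

For $A=I$, the rate $O(V)$ is the gradient-variation bound of Chiang et al. (2012). For any known $A$ it follows from (1). Rakhlin & Sridharan (2013) also learn the best predictor in a finite family, at a cost that depends on the family's size. Theorem 1 gives the dimension-free cost of not knowing $A$. We know of no earlier matching bounds for this model.

Marsden & Hazan (2025; 2026) use polynomial filters for dimension-free prediction of linear systems with complex eigenvalues. Pai & Zheng (2026) use such filters as hints for online prediction. These works measure prediction loss, which does not determine regret in our problem (Section 4.2).

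Cutkosky (2019) showed that an unconstrained learner can subtract $\sum_t\|m_t\|^2$ from the error term of an optimistic bound. The unconstrained upper bound in Theorem 2 rests on the same effect. Algorithm 1 generalizes the one-step optimistic updates of Joulani et al. (2017) and Daskalakis et al. (2018).

Our lower bound uses orthogonal moves as in Abernethy et al. (2008) and a tree of outcomes as in Littlestone (1988). Sequences of the form (4) are classical in prediction theory (Grenander & Szegő (1958)). Lemma 6 relies on the theorem of Bergweiler & Eremenko (2015) on polynomials with positive coefficients.

## 4 EXAMPLES

### 4.1 SMALL ROTATIONS

For $0<\alpha<\pi$, the class $\mathcal N(S_\alpha)$ consists of the orthogonal matrices whose rotation angles are at most $\alpha$. Lemma 1 and Theorem 1 give

$$R(T,1)=T^{\alpha/(2\pi)+o(1)} .$$

Every exponent in $(0,1/2)$ therefore occurs. A learner who is told $A$ has regret at most 1, by (1). An unconstrained learner has bounded regret without being told $A$, because $\|\delta\|_2^2=\frac2\pi(\pi-\alpha-\sin\alpha)>0$.

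### 4.2 EQUALLY PREDICTABLE CLASSES WITH DIFFERENT REGRET

The set $-S_\alpha$ does not contain $1$, so $\mathcal N(-S_\alpha)$ has $R(T,1)=T^{o(1)}$.

The map $g_t\mapsto(-1)^tg_t$ is a bijection between the admissible sequences of $\mathcal N(S_\alpha)$ and those of $\mathcal N(-S_\alpha)$. Applying it to the guesses as well preserves every error $\|g_t-m_t\|$. The two prediction problems are thus equivalent.

Suppose that some guessing rule achieves $\sum_t\|g_t-m_t\|^2\le E$ for $\mathcal N(-S_\alpha)$ with $V=1$, in all dimensions. The transformed rule and (1) give regret at most $\sqrt E$ for $\mathcal N(S_\alpha)$. Hence

$$\sqrt E\ge T^{\alpha/(2\pi)-o(1)} .$$

For $\alpha$ near $\pi$, the exponent on the right is nearly $1/2$, while Algorithm 1 has regret $T^{o(1)}$ on $\mathcal N(-S_\alpha)$. No improvement of the extrapolation step can make a bound of the form $O\big((\sum_t\|g_t-m_t\|^2)^{1/2}\big)$ optimal for this class.

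Intermediate behavior also occurs. Let $S=S_\alpha\cup(-S_\beta)$ with $0<\alpha<\beta<\pi-\alpha$. The derivative of $\omega_S$ at $0$ along the real axis is $\frac2\pi(\sin\alpha-\sin\beta)<0$. So $\omega_S(-r)>\omega_S(r)$ for small $r>0$, and Lemma 1 gives $\alpha/\pi\le p(S)<|S|$.

### 4.3 SYMMETRIC MATRICES

For $\mathcal N([-1,1])$ we have $\delta(z)=|1-z^2|/2$ on $\mathbb T$, so $\|\delta\|_2=1/\sqrt2$. Every $\Psi\in\mathcal P$ has $\|\delta\Psi\|_2\ge\psi_0/2\ge1/2$. The polynomials $\sum_{k<n}(1-k/n)z^{2k}$ lie in $\mathcal P$ and converge in $\mathcal H$ to $1/(1-z^2)$, which has norm $1/2$. Hence $\kappa(\delta)=1/2$.

The two values in Theorem 2 are therefore $\sqrt2\,V$ and $2V$. With $\nu=\delta$, the constrained algorithm is

$$w_{t+1}=\Pi_{\mathcal K}[w_t-\eta(g_t+g_{t-1}-g_{t-2})].$$

For comparison, take $g_t=(-1)^t/\sqrt2$, which is admissible with $V=1$. With an even window $r$, the extrapolation routine of OAO (its Algorithm 3) gives equal weights to $r$ consecutive gradients and outputs zero. Its total squared error is linear in $T$.

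## 5 EXTENSIONS AND FUTURE WORK

If $1\in S$, the upper bound of Theorem 1 also covers a nonzero limiting gradient $g^*$ with $\|g^*\|\le1$. In that case $\delta(z)\le|1-z|$, so the constant sequence $g^*$ has $Q_{\delta_\lambda}\le2+V^2$. Adding it to an admissible sequence changes the second bound in (3) by a constant factor.

Our lower bounds concern adversarial linear losses in high dimension, and the constrained ones use a specially built polytope. They do not give rates for minimizing one fixed function. We leave open the exponent for a prescribed decision set such as the ball, and the lower bound for general closed $S$. Algorithm 1 is tuned to $T$ and $V$ and may store its whole history, so a tuning-free version with short memory is another natural goal.

## REFERENCES

Jacob Abernethy, Peter Bartlett, Alexander Rakhlin, and Ambuj Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

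Anonymous. Optimistic acceleration for optimization. Manuscript under double-blind review.

Walter Bergweiler and Alexandre Eremenko. Distribution of zeros of polynomials with positive coefficients. *Annales Academiae Scientiarum Fennicae Mathematica*, 2015.

Chao-Kai Chiang, Tianbao Yang, Chia-Jung Lee, Mehrdad Mahdavi, Chi-Jen Lu, Rong Jin, and Shenghuo Zhu. Online optimization with gradual variations. *COLT*, 2012.

Ashok Cutkosky. Combining online learning guarantees. *COLT*, 2019.

Constantinos Daskalakis, Andrew Ilyas, Vasilis Syrgkanis, and Haoyang Zeng. Training GANs with optimism. *ICLR*, 2018.

Ulf Grenander and Gábor Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

Lars Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

Pooria Joulani, András György, and Csaba Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. *ALT*, 2017.

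Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Annie Marsden and Elad Hazan. Universal sequence preconditioning. *arXiv:2502.06545*, 2025.

Annie Marsden and Elad Hazan. The power of second order methods for sequence preconditioning. *arXiv:2605.08390*, 2026.

Chih-Fan Pai and Yang Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. *arXiv:2605.04364*, 2026.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. *COLT*, 2013.

Thomas Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Damien Scieur, Alexandre d'Aspremont, and Francis Bach. Regularized nonlinear acceleration. *NIPS*, 2016.

Jun-Kun Wang, Xiaoyun Li, Belhal Karimi, and Ping Li. An optimistic acceleration of AMSGrad for nonconvex optimization. *arXiv:1903.01435*, 2019.

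## A PROOF OF LEMMA 1

We first record a closure property.

**Fact.** *Let $u_j$ be subharmonic on $\mathbb D$, with $u_j(z)\le u_j(|z|)$ and with $u_j\le\omega_S+o(1)$ locally uniformly. Then some $S$-minorant $U$ has $U(0)\ge\limsup_ju_j(0)$.*

To prove it, let $v=\limsup_ju_j$ and let $U$ be the upper semicontinuous regularization of $v$. The regularized upper limit of subharmonic functions that are locally uniformly bounded above is subharmonic (Ransford (1995), Section 3.4). Continuity of $\omega_S$ gives $U\le\omega_S$. The inequality $v(z)\le v(|z|)$ passes to $U$ because $z\mapsto|z|$ is continuous. Finally, $U(0)\ge v(0)$.

(a) Monotonicity is clear, and $0$ is an $S$-minorant. By the maximum principle, any $S$-minorant has $U(0)\le\max_{|z|=r}U=U(r)\le\omega_S(r)$. Also $\omega_S(0)=|S|$.

(b) If the stated inequality holds, then $\omega_S$ is itself an $S$-minorant. Conversely, suppose $p(S)=|S|$. By the Fact, some $S$-minorant has $U(0)=\omega_S(0)$. The subharmonic function $U-\omega_S\le0$ then attains its maximum at $0$, so $U=\omega_S$.

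The Poisson kernel decreases with the angular distance from its pole. Among arcs of a given length, its integral is therefore largest over the arc centered at the pole. This proves the inequality for $S_\alpha$.

(c) If $1$ is interior, then $S$ contains some $S_\alpha$ with $\alpha>0$. Otherwise, by symmetry, $S$ meets a neighborhood of $1$ in at most one point. Then $\omega_S(r)\to0$ as $r\to1$, and (a) gives $p(S)=0$. □

## B PROOF OF LEMMA 2

**Feasibility.** In the unconstrained version, $\varphi_0=1$ by definition. In the constrained version, minimality of $\Psi_*$ gives

$$\sum_k\psi_k\varphi_k=c^{-2}\langle\Psi_*,\Psi\rangle_\nu\ge1\qquad(\Psi\in\mathcal P).$$

For all $a\ge0$ and $k\ge0$, the polynomials $1+az^k$ and $1+a(z^k-z^{k+1})$ lie in $\mathcal P$. Hence $\varphi_0\ge1$ and $\varphi_0\ge\varphi_1\ge\dots\ge0$.

If $\Psi\in\mathcal P$ has degree $L$ and partial sums $f_j\ge1$, summation by parts yields

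$$c^{-2}\langle\Psi_*,\Psi\rangle_\nu=\sum_{j<L}f_j(\varphi_j-\varphi_{j+1})+f_L\varphi_L\ge\varphi_0 .$$

Letting $\Psi\to\Psi_*$ shows $\varphi_0\le1$. Thus $\varphi_0=1$, and $w_t$ is a convex combination of $0,x_1,\dots,x_{t-1}$.

**Regret.** Fix $u\in\mathcal K$ and put $\Delta_{T+1}=u-x_T$. Below, $s$ and $t$ range over $1,\dots,T+1$, with $g_{T+1}=0$. Since $\varphi_0=1$, line 4 gives $w_t=\sum_{s\le t}(1-\varphi_{t-s})\Delta_s$. Also $u=\sum_s\Delta_s$. Therefore

$$\sum_{t\le T}\langle g_t,w_t-u\rangle=-\sum_{s,t}\varphi_{t-s}\langle g_t,\Delta_s\rangle-\sum_{s>t}(1-\varphi_{t-s})\langle g_t,\Delta_s\rangle. \tag{5}$$

With $\hat\Delta=\sum_s\Delta_sz^s$, expanding a square gives

$$0\le\frac1{c^2}\int\nu^2\|\eta\hat g+\Psi_*\hat\Delta\|^2=\frac{\eta^2Q_\nu(g)}{c^2}+2\eta\sum_{s,t}\varphi_{t-s}\langle g_t,\Delta_s\rangle+\sum_{s,t}\rho_{s-t}\langle\Delta_t,\Delta_s\rangle .$$

The last sum equals $\|u\|^2-2\sum_{s>t}(1-\rho_{s-t})\langle\Delta_t,\Delta_s\rangle$. Substituting into (5),

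$$\eta\sum_{t\le T}\langle g_t,w_t-u\rangle\le\frac{\|u\|^2}2+\frac{\eta^2Q_\nu(g)}{2c^2}-Z,$$

where

$$Z=\sum_{s>t}\big\langle\eta(1-\varphi_{t-s})g_t+(1-\rho_{s-t})\Delta_t,\ \Delta_s\big\rangle .$$

It remains to show $Z\ge0$. For $j\le T$ let

$$y_j=v_j+(1-\rho_1)\Delta_j=\sum_{t\le j}\big[\eta(\varphi_{t-j}-\varphi_{t-j-1})g_t+(\rho_{j-t}-\rho_{j-t+1})\Delta_t\big].$$

Summing over $j<s$ telescopes the coefficients. Hence

$$Z=\sum_s\Big\langle\sum_{j<s}y_j,\Delta_s\Big\rangle=\sum_{j=1}^T\langle y_j,u-x_j\rangle .$$

Each term is nonnegative, by the optimality condition for the projection on line 6. □

## C PROOF OF LEMMA 3

We always have $\kappa(\delta_\lambda)\ge1/\lambda$, because $\|\Psi\|_2\ge\psi_0\ge1$ on $\mathcal P$. So if the lemma fails, there are $\lambda_j\to\infty$ and $\Psi_j\in\mathcal P$ with $\|\delta_{\lambda_j}\Psi_j\|_2\le\lambda_j^{-q}$.

The Taylor coefficients of $F_j=\Psi_j/(1-z)$ are the partial sums of the coefficients of $\Psi_j$, so they are at least 1. Consequently the subharmonic functions

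$$u_j=q+\frac{\log|F_j|}{\log\lambda_j}$$

satisfy $u_j(z)\le u_j(|z|)$ and $u_j(0)\ge q$.

Write $\mathsf P[f]$ for the Poisson integral, whose kernel is at most $2/(1-|z|)$. Subharmonicity and Jensen's inequality give

$$\begin{aligned}\log|\Psi_j(z)|&\le\mathsf P[\log(\delta_{\lambda_j}|\Psi_j|)](z)+\mathsf P[-\log\delta_{\lambda_j}](z)\\&\le\log\frac{2\lambda_j^{-q}}{1-|z|}+\mathsf P[-\log\delta_{\lambda_j}](z).\end{aligned}$$

The functions $-\log\delta_\lambda/\log\lambda$ are uniformly bounded for $\lambda\ge2$, and they converge pointwise to $1_S$. By dominated convergence, $u_j\le\omega_S+o(1)$ locally uniformly. The Fact in Appendix A now gives $p(S)\ge q$, a contradiction. □

## D PROOF OF LEMMA 4

Put $\gamma=1/(b\|\psi\|_1)$ and $n=\lceil4\gamma^{-2}T\log b\rceil$. There are $b^T$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $\gamma$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-n\gamma^2/2}\le2b^{-2T}$, and there are fewer than $b^{2T}/2$ pairs.

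For each $t\le T$, assign distinct vectors $y_v$ from this family to the words $v\in\{1,\dots,b\}^t$. Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^T$. For a word $\sigma$ of length $T$, define in $\mathbb R^{Tn}\subset\mathbb R^d$

$$\xi_t(\sigma)=\mathbf e_t\otimes y_{\sigma_1\dots\sigma_t},\qquad u(\sigma)=-T^{-1/2}\sum_t\xi_t(\sigma).$$

For each $\sigma$ the vectors $\xi_t(\sigma)$ are orthonormal, so $\|u(\sigma)\|=1$. Let $\mathcal K$ be the convex hull of $0$ and all the $u(\sigma)$. Let $g(\sigma)$ be given by (4). Then

$$\sqrt T\,\langle g_t(\sigma),u(\sigma')-u(\sigma)\rangle=\sum_{k<t}\psi_k\big(1-\langle\xi_{t-k}(\sigma),\xi_{t-k}(\sigma')\rangle\big). \tag{6}$$

If $\sigma$ and $\sigma'$ agree through position $t$, then (6) is zero. If they first differ at a position $s\le t$, only the terms with $k\le t-s$ remain. In that case (6) is at least

$$\sum_{k\le t-s}\psi_k-\gamma\|\psi\|_1\ge1-1/b .$$

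With $0$ in place of $u(\sigma')$, the left side of (6) is $\sum_{k<t}\psi_k\ge1$.

Draw $\sigma$ uniformly and condition on $\sigma_1,\dots,\sigma_{t-1}$. This fixes $w_t$, which is a convex combination of $0$ and the points $u(\sigma')$. Each $\sigma'$ differs from $\sigma$ at position $t$ with conditional probability $1-1/b$. Hence

$$\mathbb E\langle g_t(\sigma),w_t-u(\sigma)\rangle\ge(1-1/b)^2/\sqrt T .$$

Summing over $t$ proves the lemma. □

## E PROOF OF LEMMA 5

For each $T$-th root of unity $\zeta$, choose $B_\zeta\in\mathcal A$ of some size $n_\zeta$, and a unit vector $y_\zeta\in\mathbb C^{n_\zeta}$, with

$$\|(\zeta I-B_\zeta)y_\zeta\|\le\delta(\zeta)+\tau .$$

For $\mathcal N(\Sigma)$ we can take $n_\zeta\le2$.

Regard $\bigoplus_\zeta\mathbb C^{n_\zeta}$ as a real space of dimension $d_0=2\sum_\zeta n_\zeta$. The operator $A$ that acts by $B_\zeta$ on each summand has real matrix $\bigoplus_\zeta(B_\zeta\oplus B_\zeta)\in\mathcal A$. The vectors

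$$\xi_t^\circ=T^{-1/2}(\zeta^ty_\zeta)_\zeta,\qquad1\le t\le T,$$

are orthonormal. For $d\ge d_0$, we can append $1\times1$ blocks to $A$ and conjugate by an orthogonal map taking each $\xi_t^\circ$ to $\xi_t$. So we may assume $\xi_t=\xi_t^\circ$.

For $L+2\le t\le T$,

$$g_t-Ag_{t-1}=T^{-1/2}\big(\zeta^{t-1}\Psi(\bar\zeta)(\zeta I-B_\zeta)y_\zeta\big)_\zeta .$$

Its squared norm is at most $T^{-1}\sum_\zeta(\delta(\zeta)+\tau)^2|\Psi(\zeta)|^2$, and there are at most $T$ such indices. Each of the at most $L+2$ other indices in $\{1,\dots,T+1\}$ contributes at most $(1+M)^2\|\Psi\|_2^2$. □

## F PROOF OF LEMMA 6

We use two published results.

**Bergweiler & Eremenko (2015), Theorem 1, compactly supported case.** *Let $\mu$ be a compactly supported probability measure on $\mathbb C$, symmetric under conjugation. Suppose its potential $u(z)=\int\log|z-\zeta|\,d\mu(\zeta)$ satisfies $u(z)\le u(|z|)$ on $\mathbb C$. Then $\mu$ is a weak limit of normalized zero-counting measures of polynomials with positive coefficients.*

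**Hartogs' lemma (Hörmander (1983), Theorem 4.1.9).** *If subharmonic functions $u_j$ converge as distributions to a subharmonic function $u$, then $\limsup_j\sup_Xu_j\le\sup_Xu$ for every compact $X$.*

If $q=0$ or $S=\mathbb T$, take $P=1$ and $N=1$. Otherwise $1$ is interior to $S$, by Lemma 1(c). Choose $\varepsilon>0$ and an $S$-minorant $U_0$ with $U_0(0)>q+3\varepsilon$.

**Step 1: shrinking the arcs.** Let $E$ consist of the points of $S$ in a small symmetric open neighborhood of the finite set $\partial S$. Then $S'=S\setminus E$ is compact and lies in the interior of $S$. We can make $|E|$ arbitrarily small while $E$ stays at a fixed angular distance $\theta_0>0$ from $1$. We claim that

$$\omega_E(|z|)-\omega_E(z)\le C_0|E|\,(|z|-\mathrm{Re}\,z), \tag{7}$$

where $C_0$ depends only on $\theta_0$.

The function $f(\theta)=\omega_E(re^{i\theta})$ is even and nonnegative. For $r\le1/2$, its Fourier series gives $|f''|\le2|E|\sum_{k\ge1}k^2r^k=O(|E|r)$. For $r\ge1/2$, the Poisson kernel and its second angular derivative are uniformly bounded at angular distance at least $\theta_0/2$ from the pole. So $f(0)=O(|E|)$, and $|f''(\theta)|=O(|E|)$ for $|\theta|\le\theta_0/2$. In all cases $f(0)-f(\theta)\le O(|E|r\theta^2)$ for $|\theta|\le\pi$, which proves (7).

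By (7), the function

$$U_1=U_0-\omega_E+C_0|E|(\mathrm{Re}\,z-1)$$

is an $S'$-minorant. So is $U(z)=\max\{0,\tfrac12(U_1(z)+U_1(\bar z))\}$. This function is symmetric and satisfies $0\le U\le1$. For small enough $|E|$ it also satisfies $U(0)\ge q+3\varepsilon$.

**Step 2: extension to the plane.** The function $\omega_{S'}$ tends to zero uniformly as its argument approaches the closure of $\mathbb T\setminus S$. So for small $h\in(0,1/2)$, the map $\ell(z)=h+(1-2h)z$ satisfies $U(\ell(z))\le\varepsilon$ on that closure. It maps $\mathbb T$ into $\{|z|\le1-h\}$.

Choose $a>0$ with $a\log\frac{1-h/2}{1-h}\ge1$, and set

$$u(z)=\begin{cases}\max\{U(z),\ a\log(|z|/(1-h))\},&|z|<1,\\ a\log(|z|/(1-h)),&|z|\ge1.\end{cases}$$

Then $u=U$ for $|z|\le1-h$, and $u$ equals the logarithmic term for $|z|\ge1-h/2$. Thus $u$ is subharmonic on $\mathbb C$, symmetric, and satisfies $u(z)\le u(|z|)$. By the Riesz representation, $u/a$ is a constant plus the potential of a compactly supported symmetric probability measure $\mu$.

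**Step 3: approximation.** Take polynomials $P_j$ with positive coefficients, of degrees $n_j$, whose normalized zero-counting measures tend weakly to $\mu$. Integrating the kernel $\log|z-\zeta|-\log^+|\zeta|$ against a test function of $z$ gives a continuous function of $\zeta$ that vanishes at infinity. Hence, after multiplying each $P_j$ by a positive constant,

$$u_j:=\frac a{n_j}\log|P_j|\to u\quad\text{as distributions}.$$

By Hartogs' lemma, for large $j$ we have $u_j\circ\ell\le1+\varepsilon$ on $\mathbb T$ and $u_j\circ\ell\le2\varepsilon$ on $\mathbb T\setminus S$.

Let $\chi$ be a smooth radial probability density on $\mathbb C$ supported in $\{|z|\le h\}$. Positivity of the coefficients and the submean inequality give

$$u_j(h)\ge\int_{\mathbb C}\chi u_j\to\int_{\mathbb C}\chi u\ge u(0)\ge q+3\varepsilon .$$

So $u_j(h)\ge q+2\varepsilon$ for large $j$. Fix one large $j$, and take $N=n_j/a$ and $P(z)=P_j(\ell(z))/P_j(h)$. The coefficients of $P$ are nonnegative, $P(0)=1$, and the two required bounds follow. □

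## G PROOFS OF THEOREMS 1 AND 2

**Theorem 1, upper bound.** Run the constrained version with $\nu=\delta_\lambda$ and $\eta=\kappa(\delta_\lambda)/(\sqrt2V)$. By Lemma 2 and (3), the regret is at most $\sqrt2V/\kappa(\delta_\lambda)$. Apply Lemma 3 with $q=p(S)+\varepsilon$.

**Theorem 1, lower bound.** Let $q=\max\{0,p(S)-\varepsilon/2\}$, and take $P$ and $N$ from Lemma 6. Put $\Psi=P^m$ with $m=\lfloor(\log\lambda)/N\rfloor$. Then $\Psi\in\mathcal P$, its degree is $O(\log\lambda)$, and

$$|\Psi|\le\lambda^{1-q}\text{ on }\mathbb T,\qquad|\Psi|\le e^N\lambda^{-q}\text{ on }\mathbb T\setminus S .$$

Since $\delta=0$ on $S$, we have $(\delta+1/\lambda)|\Psi|=O(\lambda^{-q})$ on all of $\mathbb T$. Apply Lemma 5 with $\tau=1/\lambda$, and use $\lambda^2\le T$. In sufficiently large dimension, every sequence (4) satisfies

$$\mathrm{res}(g)^2\le C_1(1+\log\lambda)\,T\lambda^{-2q},\qquad\|g_t\|\le\lambda^{1-q},$$

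where $C_1\ge1$ depends only on $\mathcal A$ and $\varepsilon$.

Multiplying by $s=\lambda^{q-1}/\sqrt{C_1(1+\log\lambda)}$ makes all these sequences admissible. Lemma 4 with $b=2$ gives

$$R(T,V)\ge\frac{s\sqrt T}4=\frac{V\lambda^q}{4\sqrt{C_1(1+\log\lambda)}}\ge\frac1C\,V\lambda^{p(S)-\varepsilon}.$$

Finally, $\|\psi\|_1=\Psi(1)\le\sqrt T$. So Lemma 4 needs dimension $O(T^3)$, which also suffices for Lemma 5 when $\mathcal A=\mathcal N(\Sigma)$. □

**Theorem 2.** The upper bounds are vacuous when the denominator is zero. Otherwise they follow from Lemma 2 and (3), with $\nu=\delta$ and $\eta=c/V$.

For the lower bounds, fix $\Psi\in\mathcal P$ and $\tau>0$. The sum in Lemma 5 is $T$ times a Riemann sum. So the right side of that lemma is

$$B_T=T\big(\|(\delta+\tau)\Psi\|_2^2+o(1)\big)\qquad(T\to\infty).$$

Scale the sequences (4) by $s=V/\sqrt{B_T}$. Since $s\to0$, they are admissible for large $T$. Lemma 4 yields

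$$\sup_TR(T,V)\ge\frac{(1-1/b)^2\,V}{\|(\delta+\tau)\Psi\|_2}.$$

Let $b\to\infty$ and $\tau\to0$, and optimize over $\Psi$.

For $R^{\rm free}$, take $\Psi=1$ and $\xi_t=\pm\mathbf e_t$ with independent uniform signs. Every learner has expected loss zero, and the best point of the unit ball has loss $-s\sqrt T$. Letting $T\to\infty$ and then $\tau\to0$ gives $\sup_TR^{\rm free}(T,V)\ge V/\|\delta\|_2$. Since $\delta$ is continuous, $\|\delta\|_2>0$ exactly when $S\ne\mathbb T$. □
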